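\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{sectsty}
\allsectionsfont{\sffamily}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\relerror}{\mathrm{RelError}}
\newcommand{\hN}{\hat N_m}

\title{\textsf{\textbf{A Short Proof of the Limits to Learning\\ a Diffusion Model}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the sample complexity lower bound of Baek et
al.\ for the Bass and SIR models: after $m=o(N)$ events, an unbiased estimator
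of the population size $N$ has expected squared relative error
$\Omega(N^2/m^3)$. Using a form of Sellke's construction, we generate the
observations from $m$ independent exponential variables and auxiliary noise, by
a rule that does not involve $N$. The theorem is then the Cram\'er--Rao bound for
these independent variables. One argument covers both models, and the Fisher
information of the diffusion itself is not needed. That information, with its
rate $\Theta(m^3/N^4)$, follows from the same construction by the law of total
variance and a gambler's ruin estimate.
\end{abstract}

\section{Introduction}

The SIR model of an epidemic \citep{km} and the Bass model of product adoption
\citep{bass} both describe a diffusion that grows until it begins to exhaust a
population of size $N$. Forecasts of the peak and of the final count scale with
$N$, which is often unknown. \citet{baek} showed that $N$ is hard to learn: an
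unbiased estimator needs on the order of $N^{2/3}$ events before its error can
fall below $N$ itself.

Their proof computes the Fisher information of the observed path, and they
locate its main difficulty in the dependence between observations. In the SIR
model the state after $k$ jumps is random, the time and the type of each jump
both carry information, and the process may die out. This paper asks:
\textit{Does the lower bound require any analysis of this dependence?}

It does not. The parameter $N$ enters the dynamics only through the factor
$1-c/N$ in the infection rate, where $c$ is the cumulative count, and this count
takes its values in a fixed order. We can therefore draw in advance one
exponential variable of rate $1-c/N$ for each $c$, and then run the diffusion
without knowing $N$. These variables are independent, each has Fisher
information about $c^2/N^4$, and $m$ events use at most $m$ of them. The total is
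$O(m^3/N^4)$, which gives the theorem.

This reduction replaces the chain rule for conditional Fisher information, the
reconstruction of the state and the extinction event, the separate calculations
for jump times and jump types, and the split between the two models
\citep[Lemmas 4.6--4.7 and Appendices A.1, A.3]{baek}. We also recover the
companion theorem, that the information is of exact order $m^3/N^4$. There a
gambler's ruin estimate takes the place of a stochastic ordering theorem and a
sum of Chernoff bounds, and one initial infective suffices where the original
needs a large constant number. Section~\ref{sec:proof} contains both proofs in
full.

\subsection{Related Literature}

We know of no proof of the theorem other than the original. The tools we use are
classical, and our contribution is to observe that they reduce the theorem to
the case of independent observations.

\subsubsection{SIR Model.}
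Building an epidemic from exponential thresholds that are consumed by infection
pressure is the idea of \citet{sellke}; \citet{watson} uses a related random
change of time. Our variables are the rescaled gaps between Sellke's ordered
thresholds, a form familiar in simulation-based inference \citep{neal,kypraios}.

The closest earlier argument comes from branching process approximation.
\citet{bu} showed that a Reed--Frost epidemic stays close in total variation to
a branching process for $o(N^{2/3})$ infections. \citet[Theorem 3.2]{barbour}
proved the same for a continuous-time model of parasitic infection. He also
groups the likelihood by infections and uses the exponential law of the
integrated infection rate, and then controls a stopped likelihood ratio
martingale. For the deterministic SIR model observed with noise,
\citet{melikechi} study limits on estimating the transmission and recovery
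rates.

\subsubsection{Bass Model.}
In the Bass model the waiting times are already independent exponentials, and
\citet{baek} use this fact. Our reduction brings the SIR model down to that
case. Recently, \citet{waves} obtained the exponent $2/3$ for arbitrary positive
estimators by a two-point argument. Their model is a different one, with Poisson
arrivals of deterministic logistic intensity observed up to a fixed date.

\section{Model}

We use the stochastic diffusion model of \citet{baek}, with parameters $N$,
$\beta>\gamma\ge0$ and $p\ge0$, and write $a=pN$. Let $I$ and $R$ count the
infected and the recovered, and let $C=I+R$ be the cumulative count. The pair
$(C,I)$ is a continuous-time Markov chain with two kinds of jump:
\begin{equation}\label{eq:rates}
\begin{aligned}
&\text{infection:} & (c,i)&\to(c+1,i+1) &&\text{at rate } q_c\,(a+\beta i),
   \qquad q_c\triangleq 1-c/N,\\
&\text{recovery:}  & (c,i)&\to(c,i-1)   &&\text{at rate } \gamma i .
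\end{aligned}
\end{equation}
The chain starts from known values $I_0\ge1$ and $R_0\ge0$, and is stopped when
$I$ reaches $0$ or $N$. Taking $\gamma=0$ gives the Bass model, in which an
infection is an adoption. Taking $a=0$ gives the SIR model.

Write $(C_k,I_k)$ for the state after $k$ jumps and $T_k$ for the wait before
the $k$th jump. Once the chain has stopped, the state is frozen and all further
waits are infinite.

\section{Limits to Learning}\label{sec:limits}

\textbf{Observations:} For $m\ge1$, the learner sees
$O_m=(I_0,R_0,T_1,C_1,\dots,T_m,C_m)$. Throughout,
\[
M\triangleq C_0+m<N .
\]
The boundary $I=N$ is then out of reach, and \eqref{eq:rates} defines the law of
$O_m$ for every real $N>M$. When we compare two values of $N$, the quantities
$a,\beta,\gamma,I_0,R_0,m$ are held fixed. Expectations without a subscript are
taken at $N$.

\medskip\noindent
\textbf{Evaluation Metric:} The loss of an estimator $\hN$ computed from $O_m$
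is $\relerror(\hN,N)=(\hN-N)^2/N^2$. We call $\hN$ \textit{locally unbiased} at
$N$ if the function $N'\mapsto\E_{N'}[\hN]$ has value $N$ and derivative $1$ at
$N'=N$. Unbiasedness implies this condition.

\medskip
The asymptotic statements concern $N\to\infty$ in one of two regimes.

\begin{assumption}[Bass Model]\label{as:bass}
$\gamma=0$, the constants $a$ and $\beta$ are known, $I_0=1$ and $R_0=0$.
\end{assumption}

\begin{assumption}[SIR Model]\label{as:sir}
$a=0$, the constants $\beta>\gamma$ are known, $I_0\ge1$ and $C_0=O(m)$.
\end{assumption}

The condition $C_0=O(m)$ is weaker than the condition $I_0,R_0\le m$ used in the
original proof. Section~\ref{sec:large} deals with larger $R_0$. The next two
results contain Theorems 3.3 and 3.4 of \citet{baek}; the first is the main
theorem.

\begin{theorem}\label{thm:main}
If $\hN$ is unbiased, or merely locally unbiased at $N$, then
\begin{equation}\label{eq:main}
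\E[\relerror(\hN,N)]\ \ge\ \frac{(N-M)^2}{mM^2}.
\end{equation}
Under Assumption~\ref{as:bass} or~\ref{as:sir} with $m=o(N)$, this is
$\Omega(N^2/m^3)$.
\end{theorem}

\begin{theorem}\label{thm:fi}
The Fisher information about $N$ in $O_m$ is
\begin{equation}\label{eq:fi}
\J_{O_m}(N)=\E\left[\sum_{c=C_0}^{C_m-1}\frac{c^2}{N^2(N-c)^2}\right].
\end{equation}
If $\beta>\gamma$ are fixed and $M=o(N)$, this is $\Theta(mM^2/N^4)$. In
particular, under Assumption~\ref{as:bass} or~\ref{as:sir} with $m=o(N)$, it is
$\Theta(m^3/N^4)$.
\end{theorem}

The rest of this section comments on the hypotheses. Nothing in it is used to
prove the two theorems.

\subsection{Large Initial Counts}\label{sec:large}

The February 2021 version of \citet{baek} assumes $I_0,R_0\le m$. A later
version allows any $R_0=o(N)$, although its Appendix A.4 still uses $R_0\le m$.
Some such restriction is necessary. If $I_0$ is constant, $m=o(R_0)$ and
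$R_0=o(N)$, then Theorem~\ref{thm:fi} gives
$\J_{O_m}(N)=\Theta(mR_0^2/N^4)$, so the rate $\Theta(m^3/N^4)$ is false. The
rate $\Omega(N^2/m^3)$ then fails for locally unbiased estimators as well: if
$V$ is the score of $O_m$ at a given $N$, the statistic $N+V/\J_{O_m}(N)$ is
locally unbiased there and has variance $1/\J_{O_m}(N)$.

For estimators that are exactly unbiased, the later wording of the main theorem
does hold for every $R_0=o(N)$, but for a degenerate reason.

\begin{proposition}\label{prop:none}
No estimator satisfies $\E_N[\hN]=N$ for all $N$ in an open subinterval of
$(M,\infty)$, or for all $N$ in an unbounded subset of $(M,\infty)$.
\end{proposition}

The proof is in Appendix~\ref{app:none}; see \citet{dr} for a similar phenomenon
for the binomial parameter $n$. This is why we prove Theorem~\ref{thm:main} for
the larger class of locally unbiased estimators, which is never empty.

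\subsection{Extension to Integer Populations and Biased Estimators}

Like the original, Theorem~\ref{thm:main} treats $N$ as a real parameter.
Applying the inequality of \citet{hammersley} and \citet{cr} to the same
independent variables removes this convention.

\begin{proposition}\label{prop:two}
Let $N'>N$ and $\varepsilon=\dfrac{mM^2(N'-N)^2}{N^2(N'-M)^2}$. Every estimator
with finite variance at $N$ satisfies
\[
\Var(\hN)\ \ge\ \Big(\frac1\varepsilon-1\Big)\big(\E_{N'}[\hN]-\E_N[\hN]\big)^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. Suppose Assumption~\ref{as:bass}
or~\ref{as:sir} holds and $m=o(N)$. Taking $N'=N+1$ shows that unbiasedness at
the two integers $N$ and $N+1$ already forces an expected relative error of at
least $(N-M)^2/(mM^2)-N^{-2}=\Omega(N^2/m^3)$. Taking $N'=2N$ gives
$\varepsilon\to0$ when $m=o(N^{2/3})$. In that range no estimator, biased or
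not, has expected relative error $o(1)$ at both $N$ and $2N$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fi}}\label{sec:proof}

Take independent exponential variables, specified by their rates,
\[
Z_c\sim\Exp(q_c)\quad(C_0\le c<M),\qquad U_k\sim\Exp(1)\quad(1\le k\le m).
\]
Regard $Z_c$ as a budget that is spent at speed $a+\beta I$ while $C=c$, and
build a path as follows. Suppose that after $k-1<m$ jumps the state is $(c,i)$
with $i>0$. Then $c<M$; let $z$ be the unspent part of $Z_c$. Set
\begin{equation}\label{eq:rule}
T_k=\min\left\{\frac{z}{a+\beta i},\ \frac{U_k}{\gamma i}\right\},
\end{equation}
where the second term is infinite if $\gamma=0$. The $k$th jump is an infection
if the first term is the smaller, and a recovery otherwise. If $i=0$, the path
has stopped. \textit{This rule does not involve $N$.}

\begin{lemma}\label{lem:budget}
The path so constructed has the law of $O_m$. Moreover, for each $k\le m$, given
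$O_k$, the unspent parts of the budgets $Z_c$ with $c\ge C_k$ and the variables
$U_{k+1},\dots,U_m$ are independent exponentials with their original rates.
\end{lemma}

\begin{proof}
The second claim holds for $k=0$. Assume it for $k-1$ and condition on
$O_{k-1}$. If the path has stopped, nothing changes. Otherwise the two terms in
\eqref{eq:rule} are independent exponentials with rates $q_c(a+\beta i)$ and
$\gamma i$, so the $k$th jump follows \eqref{eq:rates}. This jump depends only
on $z$ and $U_k$. If it is an infection, $Z_c$ is used up and the remaining
variables are untouched. If it is a recovery with $T_k=t$, all it reveals about
$z$ is that $z>(a+\beta i)t$, and by memorylessness $z-(a+\beta i)t$ is again
$\Exp(q_c)$. So the second claim holds for $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:budget}, $\hN$ is a fixed function of the independent
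variables $(Z,U)$, so we can run the Cram\'er--Rao argument on these. With
$q_c'=1-c/N'$, their likelihood ratio between $N'$ and $N$, and its derivative
at $N'=N$, are\footnote{For $N'$ near $N$ we have $|q_c'-q_c|\le q_c/4$, so
$|\partial L_{N'}/\partial N'|$ is at most a constant times the
square-integrable variable $\exp(\sum_c q_cZ_c/3)$. Hence
$(L_{N'}-1)/(N'-N)\to W$ in $L^2$. This justifies both differentiations in this
section, with no regularity assumption on $\hN$.}
\begin{equation}\label{eq:score}
L_{N'}=\prod_{c=C_0}^{M-1}\frac{q_c'}{q_c}\,e^{-(q_c'-q_c)Z_c},
\qquad
W=\sum_{c=C_0}^{M-1}h_c\,(1-q_cZ_c),
\end{equation}
where $h_c\triangleq\frac{\partial}{\partial N}\log q_c=\frac{c}{N(N-c)}$.
The variables $1-q_cZ_c$ are independent with mean $0$ and variance $1$, so
\begin{equation}\label{eq:var}
\E[W^2]=\sum_{c=C_0}^{M-1}h_c^2\ \le\ \frac{mM^2}{N^2(N-M)^2}.
\end{equation}
We may assume $\E[\hN^2]<\infty$. Differentiating
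$\E_{N'}[\hN-N]=\E[(\hN-N)L_{N'}]$ in $N'$ at $N'=N$ gives $1=\E[(\hN-N)W]$. By
Cauchy--Schwarz, $\E[(\hN-N)^2]\ge1/\E[W^2]$, and \eqref{eq:main} follows.
Under either assumption $M=O(m)=o(N)$, which gives the stated rate.
\end{proof}

The main theorem is now proved. To obtain the exact information, we subtract
from \eqref{eq:var} what the path leaves hidden. This is the missing information
principle of \citet{ow}.

\begin{proof}[Proof of Theorem~\ref{thm:fi}]
The likelihood ratio of $O_m$ is $\E[L_{N'}\mid O_m]$, so its score is
$\E[W\mid O_m]$. The path determines how much of each budget has been spent. In
particular it determines $Z_c$ for $c<C_m$, and Lemma~\ref{lem:budget} with
$k=m$ gives $\Var(W\mid O_m)=\sum_{c=C_m}^{M-1}h_c^2$. By the law of total
variance,
\[
\J_{O_m}(N)=\Var(W)-\E[\Var(W\mid O_m)]
=\E\left[\sum_{c=C_0}^{C_m-1}h_c^2\right].
\]
This is \eqref{eq:fi}, and \eqref{eq:var} gives the upper bound $O(mM^2/N^4)$.

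For the lower bound, fix $r\in(\gamma/\beta,1)$. For large $N$, the odds of a
recovery against an infection at each of the first $m$ jumps are at most
$\gamma/(\beta(1-M/N))\le r$. So the conditional probability $d$ of a recovery
is at most $r/(1+r)$, whence $d/r+(1-d)r\le1$. As in the gambler's ruin problem,
$(r^{I_k-I_0})_{k\le m}$ is therefore a positive supermartingale starting at
$1$, and by optional stopping it reaches $1/r$ with probability at most $r$.

Thus with probability at least $1-r$ we have $I_k\ge I_0$ for all $k\le m$. On
this event all $m$ jumps occur, and $n\ge m/2$ of them are infections. The $n$
values of $c$ in \eqref{eq:fi} then have average $C_0+(n-1)/2\ge M/4$. Since
$h_c\ge c/N^2$, convexity of the square gives
\[
\J_{O_m}(N)\ \ge\ (1-r)\,\frac m2\,\frac{(M/4)^2}{N^4}
=\frac{1-r}{32}\cdot\frac{mM^2}{N^4}.
\]
Finally, $M=\Theta(m)$ under either assumption.
\end{proof}

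\section{Conclusion}

The first $m$ events of a Bass or SIR diffusion reveal no more about $N$ than
$m$ independent exponential variables with rates $1-c/N$. The $N^{2/3}$ barrier
comes from summing $c^2$ over these variables. The other features of the model
affect only how quickly the variables are revealed and how many are seen, which
is why the bound \eqref{eq:main} does not depend on $a$, $\beta$ or $\gamma$.

\appendix

\section{Proofs of Propositions}

Both proofs treat $\hN$ as a function of $(Z,U)$ and use the likelihood ratio in
\eqref{eq:score}. Sums and products run over $C_0\le c<M$.

\subsection{Proof of Proposition~\ref{prop:none}}\label{app:none}

Suppose such an estimator exists, and fix $N$ in the set, so that
$\E|\hN|<\infty$. For $N'>N$ put $s=1/N-1/N'>0$, and let $Y=\sum_c cZ_c\ge0$.
Since $q_c'-q_c=cs$,
\[
g(N')\triangleq\E_{N'}[\hN]=\E\big[\hN e^{-sY}\big]\prod_c\frac{q_c'}{q_c}.
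\]
Hence $|g|\le\E|\hN|\prod_c q_c^{-1}$ on $(N,\infty)$, which rules out an
unbounded set. The function $g$ is also real analytic on $(N,\infty)$, because
the Laplace transform of a finite signed measure on $[0,\infty)$ is analytic for
$s>0$. If $g(N')=N'$ on an open interval containing $N$, the same identity
therefore holds on all of $(N,\infty)$, contradicting boundedness. \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

We may assume $\varepsilon<1$. Let
$x_c=1-q_c/q_c'=\frac{c(N'-N)}{N(N'-c)}$, so that $\sum_c x_c^2\le\varepsilon$.
By independence,
\[
\E[L_{N'}^2]=\prod_c\frac{(q_c')^2}{q_c(2q_c'-q_c)}
=\prod_c\frac1{1-x_c^2}\ \le\ \frac1{1-\varepsilon}.
\]
Since $\E[L_{N'}]=1$, this gives
$\Var(L_{N'})\le\varepsilon/(1-\varepsilon)$. Now apply Cauchy--Schwarz to
$\E_{N'}[\hN]-\E_N[\hN]=\mathrm{Cov}(\hN,L_{N'})$. \qed

\end{document}
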